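# Bayesian Dynamic Pricing with Delayed Sales Data: A Reporting Lag Can Cure Incomplete Learning

Claude

*Autonomous unpublished manuscript*

A seller quotes prices to a sequence of customers, knowing only that one of two demand models applies. Harrison, Keskin, and Zeevi showed that the myopic Bayesian policy can then be drawn to an uninformative price, so that its regret grows linearly. We ask what happens if each sales outcome is reported $n$ periods after the offer. We prove that a sufficiently long fixed lag removes the trap: for every prior except the confounding belief itself, the unmodified myopic policy learns the true model and has bounded regret. With linear demand and candidate optimal prices about $\delta$ apart, the lag required is of exact order $\delta^{-4}$. At such a lag the regret has the same order in $\delta$ as that of the best policy with immediate feedback. For a given model and lag, the stability of the trap is decided by the Lyapunov exponent of a random Fibonacci recurrence. We also extend the analysis to arbitrary priors over a one-parameter demand family.

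*Key words:* revenue management; pricing; Bayesian learning; incomplete learning; delayed feedback

## 1. Introduction

A seller who always charges the price that looks best today may stop learning before she knows her demand curve. One would expect her to do still worse if her sales data arrive late. This paper shows that late data can instead reduce her total expected loss from infinite to finite.

### 1.1. The Problem and Our Approach

Our starting point is the model of Harrison, Keskin, and Zeevi (2012), hereafter HKZ. Each customer accepts or rejects a quoted price. One of two demand curves gives the acceptance probability, and the curves cross at an *incumbent price*, where sales reveal nothing. The *myopic Bayesian policy* (MBP) maximizes expected revenue from the next customer. A belief at which it quotes the incumbent price is called *confounding*. HKZ prove that with linear demand the seller's belief cannot jump over the confounding belief. It converges there with positive probability, and regret grows linearly.

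The application behind that model is consumer lending, where an offer may stay open for weeks while the lender goes on quoting to other applicants. We therefore make one change: the outcome of the offer made in period $t$ becomes available in period $t+n$. The original model is the case $n=1$.

### 1.2. Focus on the Unmodified Myopic Policy

Our seller does not randomize, avoid any price, discard data, or know the horizon. Each price maximizes immediate expected revenue under her exact posterior. The lag is a constant, and neither the customers nor the demand curve change over time. Any improvement is thus due to the timing of information alone.

### 1.3. Related Literature

Incomplete learning in pricing goes back to Rothschild (1974) and McLennan (1984). Recent work shows how widespread it is. Slivkins et al. (2025) characterize the failure of greedy play in finite structured bandits, and Kaji et al. (2026) prove that smooth Bayesian decision rules generically fail to learn a Gaussian regression. Both papers assume immediate feedback.

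The usual remedies change the policy. HKZ obtain bounded regret by forbidding prices near the incumbent price. Deliberate experiments are also used by Broder and Rusmevichientong (2012), den Boer and Zwart (2014), and Keskin and Zeevi (2014). Huh et al. (2022) randomize around the myopic Bayesian price, and Keskin and Zeevi (2018) limit the estimator's memory. Greedy policies can also succeed when covariates supply enough variation (Bastani et al. 2021).

In online learning, delay is normally analyzed as a cost (Joulani et al. 2013). The idea that withholding data can help myopic agents appears in Sgroi (2002) and Immorlica et al. (2020), where a planner arranges for some agents to act in isolation from others. We know of no earlier result in which a fixed delay turns linear regret into bounded regret.

The closest mathematical antecedent is Mohammed and Scheutzow (1997); see also Scheutzow (2013). They show that solutions of $dx(t)=\sigma x(t-1)\,dW(t)$ decay for small $\sigma$ and grow for large $\sigma$. This is the continuous, linear counterpart of our mechanism. Their solution is conditionally Gaussian over one delay interval. Our belief process is nonlinear and has two-valued increments that can cancel exactly, so it needs a different argument.

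Random Fibonacci recurrences were studied by Viswanath (2000) and Embree and Trefethen (1999). Smith and Sørensen (2000) use a logarithmic stability criterion for confounded beliefs in social learning. Our anticoncentration lemma combines the antichain argument of Erdős (1945) with a Bernoulli decomposition, as in Aizenman et al. (2009).

### 1.4. Outline and Main Results

Section 2 states the model, and §3 gives two examples. Section 4 proves that long lags give bounded regret and that short lags do not. Section 5 gives a test for a specific lag, together with an asymptotic formula for the regret. Section 6 treats general priors, and §7 summarizes. All proofs are in the appendices.

## 2. Problem Formulation and Preliminaries

### 2.1. Basic Model Elements

In period $t=1,2,\ldots$ the seller quotes a price $p_t\in[l,u]$, where $l\ge0$. Put $X_t=1$ if the customer buys and $X_t=0$ otherwise. Given the past, a sale has probability $\rho_\chi(p_t)$. The index $\chi\in\{0,1\}$ is fixed and unobserved, with $\mathbb P(\chi=1)=q_0\in(0,1)$. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ average over $\chi$.

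The curves $\rho_i:[l,u]\to(0,1)$ are strictly decreasing and twice continuously differentiable. Their elasticities $\varepsilon_i(p)=-p\rho_i'(p)/\rho_i(p)$ are strictly increasing. The revenue function $r_i(p)=p\rho_i(p)$ is maximized at $p_i^*$. The curves have a common value $\hat\rho$ at the incumbent price $\hat p$, and
$$l<p_0^*<\hat p<p_1^*<u.$$

### 2.2. Beliefs and the Lagged Myopic Policy

Put $r_q=qr_1+(1-q)r_0$, and let $\varphi(q)$ be its largest maximizer. We study the troublesome case, in which there is a confounding belief $\hat q$ with $\varphi(\hat q)=\hat p$. Fix $\eta\in(0,1/2)$ such that $\hat q$ and all values of $\rho_0$ and $\rho_1$ lie in $[\eta,1-\eta]$.

Let $\mathcal F_t=\sigma(X_1,\ldots,X_t)$ and $q_t=\mathbb P(\chi=1\mid\mathcal F_t)$, with $q_t=q_0$ for $t\le0$. In period $t$ the seller has seen $X_1,\ldots,X_{t-n}$, so the MBP with lag $n$ quotes
$$p_t=\varphi(q_{t-n}).$$
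Define $G(q)=\rho_1(\varphi(q))-\rho_0(\varphi(q))$ and $\bar\rho_t=\mathbb P(X_t=1\mid\mathcal F_{t-1})$. Bayes' rule reads
$$q_t-q_{t-1}=q_{t-1}(1-q_{t-1})\,G(q_{t-n})\,\frac{X_t-\bar\rho_t}{\bar\rho_t(1-\bar\rho_t)}.\tag{1}$$

### 2.3. Performance Metric

The *regret* over $T$ periods is
$$R_n(T)=\sum_{t=1}^T\mathbb E\big[r_\chi(p_\chi^*)-r_\chi(p_t)\big]=\sum_{t=1}^T\mathbb E\,L(q_{t-n}),\tag{2}$$
where $L(q)=qr_1(p_1^*)+(1-q)r_0(p_0^*)-\max_p r_q(p)$. It is bounded if and only if the expected loss is bounded under each hypothesis separately.

The function $L$ is continuous, and it is positive on $(0,1)$. Comparing with the prices $p_0^*$ and $p_1^*$ gives
$$L(q)\le\Lambda\min\{q,1-q\},\qquad \Lambda:=\max_{i}\,[r_i(p_i^*)-r_i(p_{1-i}^*)].\tag{3}$$

### 2.4. Sensitivity of the Myopic Price

Two numbers measure how quickly the myopic price becomes informative as the belief leaves $\hat q$:
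$$b=\inf_{q\ne\hat q}\frac{|G(q)|}{|q-\hat q|},\qquad B=\sup_{q\ne\hat q}\frac{|G(q)|}{|q-\hat q|}.$$
Call the model *regular* if $\hat p$ is the only maximizer of $r_{\hat q}$ and $r_{\hat q}''(\hat p)<0$. Linear demand models are regular.

**Proposition 1.** *One always has $b>0$. In a regular model, $B<\infty$ and*
$$G'(\hat q)=\hat p\,[\rho_1'(\hat p)-\rho_0'(\hat p)]^2/|r_{\hat q}''(\hat p)|.$$

**Proposition 2 (Limit Beliefs).** *For every $n$, the beliefs converge almost surely to a limit $q_\infty\in\{0,\hat q,1\}$, and $R_n(T)/T\to L(\hat q)\,\mathbb P(q_\infty=\hat q)$.*

### 2.5. The Main Question

If $q_0=\hat q$, the seller quotes $\hat p$ forever, whatever the lag. For all other priors we ask how the probability of incomplete learning, $\mathbb P(q_\infty=\hat q)$, and the regret depend on $n$.

## 3. Two Motivating Examples

In a regular model, linearizing (1) in $y_t=q_t-\hat q$ gives the recurrence
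$$y_t=y_{t-1}+\kappa\,(X_t-\hat\rho)\,y_{t-n},\qquad \kappa:=\frac{\hat q(1-\hat q)\,G'(\hat q)}{\hat\rho(1-\hat\rho)}.\tag{4}$$

Our *linear example* has prices in $[1/2,3/2]$, a parameter $\delta\in(0,1/3]$, and
$$\rho_0(p)=\tfrac12-\tfrac12(1+\delta)(p-1),\qquad \rho_1(p)=\tfrac12-\tfrac12(1-\delta)(p-1).\tag{5}$$
Here $\hat p=1$, $\hat q=1/2$, $p_1^*-p_0^*=\delta/(1-\delta^2)$, and $\kappa=\delta^2$.

The following heuristic suggests what to expect. With $n=1$, the steps in (4) shrink as soon as the belief approaches $\hat q$, and this is what traps it. With a longer lag, the steps stay of order $\kappa|y|$ for $n$ periods, where $y$ is an earlier deviation. The belief then travels about $\kappa\sqrt n\,|y|$. If $\kappa\sqrt n$ is large, it can pass straight through $\hat q$, and it typically ends farther away than it began.

Our *logit example* has prices in $[1/2,2]$ and
$$\rho_0(p)=\frac1{1+e^{22(p-1)}},\qquad \rho_1(p)=\frac1{1+e^{1.6(p-1)}}.\tag{6}$$
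Appendix C verifies that it is regular, with $\hat p=1$, $\hat\rho=1/2$, $\hat q=50/51$, and $\kappa=2$. Thus (4) becomes $y_t=y_{t-1}\pm y_{t-n}$. For $n=1$ this sequence dies at the first minus sign. For $n=2$ it is the random Fibonacci sequence, which grows exponentially.

## 4. Analysis of the Lagged Myopic Policy

### 4.1. Long Lags Give Bounded Regret

Our main result applies to every model of §2, regular or not.

**Theorem 1 (Delay Cures Incomplete Learning).** *There is a constant $C$, depending only on $\eta$, such that if $n\ge C/b^2$ and $q_0\ne\hat q$, then $q_t\to\chi$ almost surely and*
$$R_n(\infty)\le C\Lambda n\left(1+\log\frac1{|q_0-\hat q|}\right).$$

**Remark.** HKZ derive their constant bounds by keeping prices away from $\hat p$. Nothing prevents the lagged MBP from quoting prices arbitrarily close to $\hat p$, or $\hat p$ itself. It escapes because earlier offers are still outstanding. For the same reason, $\hat q$ is the only exceptional prior.

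### 4.2. Short Lags Do Not

**Theorem 2 (Persistence of Incomplete Learning).** *There is a constant $c>0$, depending only on $\eta$, such that if $n\le c/B^2$, then for every prior*
$$\mathbb P(q_\infty=\hat q)\ge\frac12\min\left\{\frac{q_0}{\hat q},\frac{1-q_0}{1-\hat q}\right\}.$$
*In particular, $R_n(T)$ grows linearly in $T$.*

When beliefs cannot jump over $\hat q$, the calculation in §4.1 of HKZ shows that the probability of incomplete learning equals the minimum above. A short lag therefore removes at most half of that risk.

### 4.3. The Critical Lag and Its Cost

In the linear example, $b$ and $B$ are both of order $\delta^2$, so the two theorems match.

**Corollary 1 (Linear Demand).** *There are absolute constants $c,C,C'>0$ such that the following hold in example (5).*

(a) *If $n\le c\delta^{-4}$, regret grows linearly for every prior.*

(b) *If $n\ge C\delta^{-4}$, regret is bounded for every $q_0\ne1/2$.*

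(c) *If $n=\lceil C\delta^{-4}\rceil$, then $R_n(\infty)\le C'\delta^{-2}\big(1+\log(1/|q_0-\frac12|)\big)$. Every pricing policy, even with immediate feedback, has total regret at least $q_0(1-q_0)/(6\delta^2)$.*

For a fixed prior $q_0\neq1/2$, a myopic seller with suitably old data is thus within a constant factor of an optimal forward-looking seller with current data, uniformly in $\delta$.

## 5. A Test for a Given Lag

The constant produced by the proof of Theorem 1 is very large. For a particular model, a much sharper test is available. Write (4) in matrix form by defining
$$M(x)v=\big(v_1+\kappa(x-\hat\rho)v_n,\ v_1,\ldots,v_{n-1}\big),\qquad v\in\mathbb R^n,\ x\in\{0,1\}.$$
Put $\Phi_k=M(X_k)\cdots M(X_1)$. Let $\hat{\mathbb E}$ denote expectation when the $X_t$ are independent Bernoulli($\hat\rho$) variables. The top Lyapunov exponent
$$\gamma_n=\lim_{k\to\infty}k^{-1}\,\hat{\mathbb E}\log\|\Phi_k\|\in[-\infty,\infty)$$
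exists by subadditivity and depends only on $n$, $\kappa$, and $\hat\rho$.

**Theorem 3 (Lyapunov Criterion).** *Suppose the model is regular.*

(a) *If $\gamma_n<0$, then $\mathbb P(q_\infty=\hat q)\to1$ as $q_0\to\hat q$. Regret is therefore linear for all priors near $\hat q$.*

(b) *If $n\ge2$ and $\gamma_n>0$, then $R_n(\infty)<\infty$ for every $q_0\ne\hat q$, and*
$$\lim_{q_0\to\hat q}\frac{R_n(\infty)}{\log(1/|q_0-\hat q|)}=\frac{L(\hat q)}{\gamma_n}.$$

In the logit example $\gamma_1=-\infty$, so immediate feedback gives linear regret on an interval of priors. Viswanath (2000) proved that the random Fibonacci sequence started from $1,1$ satisfies $|y_t|^{1/t}\to1.13198824\ldots$ almost surely. In our notation, $\gamma_2=\log1.13198824\ldots>0$. *One additional period of delay* therefore makes the regret bounded for every $q_0\ne\hat q$, and Viswanath's constant determines its size near $\hat q$.

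## 6. General Prior Distributions

Now let $\{\rho_\theta:\theta\in\Theta\}$ be demand curves with values in $[\eta,1-\eta]$, all passing through $(\hat p,\hat\rho)$. Here $\Theta$ is a compact interval and $l<\hat p<u$. Put $r_\theta(p)=p\rho_\theta(p)$, and label each curve by its marginal revenue at the incumbent price, so that $\theta=r_\theta'(\hat p)$. We assume the following.

- **(G1)** $\rho_\theta(p)$ is twice continuously differentiable in $(\theta,p)$, and $\partial_\theta\rho_\theta(p)/(p-\hat p)\ge c_0>0$ for $p\ne\hat p$.
- **(G2)** $r_\theta$ has a maximizer $p^*(\theta)\in(l,u)$ that is Lipschitz in $\theta$.

Linear, logit, and probit families with unknown price sensitivity and interior optimal prices satisfy these conditions.

Let $\mu_0$ be any prior on $\Theta$. Let $\mu_t$ be the posterior given $\mathcal F_t$, with mean $m_t$ and variance $V_t$. Posterior moments are bounded martingales, so $V_t$ converges almost surely to a limit $V_\infty$. The lagged MBP quotes the largest maximizer of $\int r_\theta(p)\,\mu_{t-n}(d\theta)$, and regret is again averaged over the prior. The analogue of $q_0\ne\hat q$ is $m_0\ne0$.

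**Theorem 4 (Arbitrary Priors).** *There is a constant $C$, depending only on the demand family, such that the following hold for every $n\ge2$ and every prior with $m_0\ne0$.*

(a) *$V_\infty\le C/\sqrt n$ almost surely, and $\limsup_{T\to\infty}R_n(T)/T\le C/\sqrt n$.*

(b) *If $\mu_0(|\theta|<\delta)=0$ for some $\delta>0$, and $n\ge C\delta^{-4}$, then $R_n(T)=O(\log T)$.*

**Remark.** The order $n^{-1/2}$ in (a) cannot be improved uniformly over priors. To see this, apply Theorem 2 to example (5) with $q_0=1/4$ and $\delta$ a small multiple of $n^{-1/4}$. Part (b) covers a seller who knows that the incumbent price is not nearly optimal but does not know in which direction to move. Keskin and Zeevi (2014) show that $\log T$ is the minimax order in their version of that problem, and they attain it with forced experiments.

## 7. Summary of Main Contributions

This paper makes three contributions. First, it shows that the failure of myopic Bayesian pricing in the HKZ model depends on prompt feedback: every sufficiently long fixed lag gives bounded regret. Second, it determines how long the lag must be, up to constants in the linear example and through a Lyapunov exponent in any regular model. Third, it shows that the effect survives with arbitrary priors, where the worst long-run loss rate has order $n^{-1/2}$.

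Some questions remain open. We have not treated the case $\gamma_n=0$, nor shown that $\gamma_n$ changes sign only once as $n$ increases. Our proofs also use the fact that reports arrive one at a time. With random lags, simultaneous reports can cancel, and further exceptional priors may appear.

## Appendix A. A Drift Inequality

This appendix contains the main step in the proofs of Theorems 1 and 4. Order $\{0,1\}^N$ coordinatewise.

**Lemma A.1.** *Let $\xi_1,\ldots,\xi_N$, $N\ge1$, be independent Bernoulli variables with means in $[\eta,1-\eta]$. If every chain in $S\subset\{0,1\}^N$ has at most $j$ elements, then*
$$\Pr(\xi\in S)\le j\min\{1-\eta,(2\eta N)^{-1/2}\}.$$

*Proof.* Repeatedly removing minimal elements splits $S$ into at most $j$ antichains, so we may assume $j=1$. Generate each $\xi_i$ by tossing a fair coin with probability $2\eta$, and a suitably biased coin otherwise. Condition on which coins are fair, say $F$ of them, and on the values of the others.

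By Sperner's theorem, an antichain in $\{0,1\}^F$ has at most $\binom F{\lfloor F/2\rfloor}$ elements. The conditional probability of $S$ is therefore at most $(F+1)^{-1/2}$, and at most $1/2$ when $F\ge1$. Now use $\Pr(F\ge1)\ge2\eta$ for the first bound. For the second, use $\mathrm E(F+1)^{-1}\le1/(2\eta N)$ and Jensen's inequality. □

**Setting.** Let $n\ge2$. Let $\mu_t$ be the posterior in the setting of either §2 or §6, with $\mu_t=\mu_0$ for $t\le0$. A *score* is a real function $y(\mu)$ with the following property.

> **(S1)** At each price, one of the two outcomes is *favorable*. Whatever the belief, updating on the favorable outcome does not decrease the score, and updating on the other outcome does not increase it.

In this appendix write $y_t=y(\mu_t)$ and $a_t=\min\{|y_t|,1\}$.

Let $\mathbb Q$ be any law for the sales sequence under which the conditional sale probability is a fixed function of the current price, with values in $[\eta,1-\eta]$. Given $\mathcal F_t$, the next $n$ prices are already determined. The next $n$ outcomes are therefore conditionally independent under $\mathbb Q$.

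Put $K=2/\eta$ and $W_t=\{t-n+1,\ldots,t\}$, and define the potential
$$U_t=\min_{\emptyset\ne A\subset W_t}\left\{\log\frac1{\min_{s\in A}a_s}+K\log\frac n{|A|}\right\}\ge0.$$
It is small when many recent scores are far from zero, and $U_0=\log(1/a_0)$.

Suppose $U_t<\infty$. Choose a minimizer $A$ by a fixed rule, and put $\nu=|A|$ and $w=\min_{s\in A}a_s$. Split $W_t$ into two intervals of at most $\lceil n/2\rceil$ periods each. Let $A'$ be the larger of the two resulting parts of $A$, so that $|A'|\ge\nu/2$. Define the $\mathcal F_t$-measurable times
$$t'=\min A'+n-1,\qquad t^+=t'+n-1.$$
Then $t\le t'<t^+\le t+2n$ and $W_{t^+}=\{t',\ldots,t^+\}$. Also,
$$t'<s+n\le t'+\lceil n/2\rceil\le t^+\quad\text{for }s\in A'.\tag{A1}$$
In particular,
$$\sum_{s=t+1}^{t^+}a_{s-n}^2\ge\frac{\nu w^2}2\ge\frac n2e^{-2U_t}.\tag{A2}$$

Let $\mathcal M_t$ be the set of beliefs obtainable by updating $\mu_{t'}$ on hypothetical outcomes in any subset of the periods $t'+1,\ldots,t'+n$. This set is determined by $\mathcal F_{t'}$. For $\beta\in(0,1]$, consider the following condition.

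> **(S2)** If $\mu\in\mathcal M_t$, $|y(\mu)|<1$, and $t'<s\le t'+n$, then updating $\mu$ on either outcome at price $p_s$ moves the score by at least $\beta a_{s-n}$.

**Lemma A.2.** *There is a constant $C_0>0$, depending only on $\eta$, with the following property. On histories where $U_t<\infty$ and (S2) holds, one has $U_{t^+}\le U_t+\zeta$. Here $\zeta$ is $\mathcal F_{t^+}$-measurable, $|\zeta|$ is bounded by a constant depending only on $(\eta,\beta,n)$, and*
$$\mathbb E_{\mathbb Q}[\zeta\mid\mathcal F_{t'}]\le C_0-\min\{\log(\beta\sqrt n),\,U_t/K\}.$$

*Proof.* All probabilities are conditional on $\mathcal F_{t'}$.

*Step 1: A sure bound.* Let $s\in A'$. Either $|y_{s+n-1}|\ge1$, or (S2) gives $|y_{s+n}-y_{s+n-1}|\ge\beta w$. In both cases $\max\{a_{s+n-1},a_{s+n}\}\ge\beta w/2$. By (A1), both indices lie in $W_{t^+}$. Each index serves at most two values of $s$, so at least $\nu/4$ indices $k\in W_{t^+}$ have $a_k\ge\beta w/2$. Hence
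$$U_{t^+}\le\log\frac2{\beta w}+K\log\frac{4n}\nu.\tag{A3}$$

*Step 2: A likely bound.* Let $I=\{t'+\lceil n/2\rceil,\ldots,t^+\}$, so that $|I|=\lfloor n/2\rfloor\ge n/3$. Fix $k\in I$ and $z\in[\beta w,1]$. Condition also on the outcomes in those periods of $(t',t^+]$ that lie outside $A'+n$. Then $y_k$ is a function of $\xi\in\{0,1\}^{A'}$, where $\xi_s=1$ means that the outcome in period $s+n$ is favorable. By (A1), all of these periods are at most $k$.

The prices are fixed and Bayesian updates commute, so any one of these outcomes may be processed last. By (S1), $y_k$ is nondecreasing in $\xi$. Suppose two vectors differ in one coordinate and both give $|y_k|<1$. The score before the last update lies between the two values, so it is in $(-1,1)$. By (S2), the two values differ by at least $2\beta w$.

By monotonicity, the same gap separates any two distinct comparable vectors in $\{\xi:|y_k|<z\}$. A chain in this set therefore has at most $\lceil z/(\beta w)\rceil$ elements. Lemma A.1 gives
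$$\mathbb Q(a_k<z)\le\lceil z/(\beta w)\rceil\min\{1-\eta,(\eta\nu)^{-1/2}\}.$$

Let $Z$ be the $\lceil\eta|I|/2\rceil$-th largest of the numbers $a_k$, $k\in I$. If $Z<z$, then more than $(1-\eta/2)|I|$ of them are below $z$. Markov's inequality yields
$$\mathbb Q(Z<\beta w)\le\frac{1-\eta}{1-\eta/2}\le1-\frac1K,\qquad \mathbb Q(Z<z)\le\frac{3z}{\beta w\sqrt{\eta\nu}}.\tag{A4}$$
At least $\eta n/6$ indices in $W_{t^+}$ have $a_k\ge Z$, so
$$U_{t^+}\le\log(1/Z)+K\log(6/\eta).\tag{A5}$$

*Step 3: Combining the bounds.* Put $z_1=\min\{1,\beta w\sqrt\nu\}$, and let $Z'$ be the point of $[\beta w,z_1]$ nearest to $Z$. Put $C_1=\log2+K\log(6/\eta)$. Use (A3) when $Z<\beta w$ and (A5) otherwise. This gives
$$U_{t^+}\le C_1+\log(1/Z')+K\log(n/\nu)\,\mathbf 1\{Z<\beta w\}=:U_t+\zeta.$$
Because $\beta\le Z'/w\le\beta\sqrt n$, the variable $\zeta$ is bounded as claimed. By (A4),
$$\mathbb E_{\mathbb Q}\log\frac1{Z'}=\log\frac1{z_1}+\int_{\beta w}^{z_1}\mathbb Q(Z<z)\frac{dz}z\le\log\frac1{z_1}+\frac3{\sqrt\eta}.$$
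With $C_0=C_1+3/\sqrt\eta$, we obtain
$$U_t+\mathbb E_{\mathbb Q}\zeta\le C_0+\log(1/z_1)+(K-1)\log(n/\nu).$$
If $z_1=1$, the right side is at most $C_0+(1-1/K)U_t$. Otherwise
$$\log(1/z_1)=\log(1/w)+\tfrac12\log(n/\nu)-\log(\beta\sqrt n),$$
and the right side is at most $C_0+U_t-\log(\beta\sqrt n)$. □

Put $U_*=2KC_0$. We shall apply the lemma when $\beta\sqrt n\ge e^{U_*}$, in which case it gives
$$\mathbb E_{\mathbb Q}[\zeta\mid\mathcal F_{t'}]\le-C_0+2C_0\mathbf 1\{U_t<U_*\}.\tag{A6}$$

## Appendix B. Proofs of the Results in §§2 and 4

**Proof of Proposition 1.** We have $r_i'=\rho_i(1-\varepsilon_i)$. Both revenue functions thus increase to the left of $p_0^*$ and decrease to the right of $p_1^*$, so $\varphi(q)\in[p_0^*,p_1^*]$. On this interval the derivative of $\log(\rho_1/\rho_0)$ is $(\varepsilon_0-\varepsilon_1)/p$, which is continuous and positive. Hence $|\rho_1(p)-\rho_0(p)|\ge c|p-\hat p|$ there, for some $c>0$.

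Next, $r_q'(\varphi(q))=0$ and
$$r_q'(\hat p)=(q-\hat q)[r_1'(\hat p)-r_0'(\hat p)].$$
The bracket is positive and equals $\hat p[\rho_1'(\hat p)-\rho_0'(\hat p)]$. Since $r_q''$ is uniformly bounded, $|\varphi(q)-\hat p|\ge c'|q-\hat q|$ for some $c'>0$. Thus $b>0$.

In a regular model, uniqueness of the maximizer gives $\varphi(q)\to\hat p$ as $q\to\hat q$. The implicit function theorem then gives $\varphi'(\hat q)=[r_1'(\hat p)-r_0'(\hat p)]/|r_{\hat q}''(\hat p)|$, and the formula for $G'(\hat q)$ follows. Since $G$ is bounded and $G(\hat q)=0$, we also have $B<\infty$. □

**Proof of Proposition 2.** The bounded martingale $q_t$ converges. By (1),
$$|q_t-q_{t-1}|\ge b\,q_{t-1}(1-q_{t-1})|q_{t-n}-\hat q|,$$
so $q_\infty(1-q_\infty)|q_\infty-\hat q|=0$. Now apply bounded convergence in (2). □

The next lemma converts a drift inequality into a regret bound. Define
$$h=\sqrt{\rho_0\rho_1}+\sqrt{(1-\rho_0)(1-\rho_1)},\qquad \Pi_t=\prod_{s=1}^th(p_s).$$
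The standard inequality $h^2\le1-(\rho_1-\rho_0)^2$ gives
$$h(p_s)\le\exp\{-b^2(q_{s-n}-\hat q)^2/2\}.\tag{B1}$$
Let $\tilde{\mathbb P}$ be the law under which a sale at price $p$ has probability $\sqrt{\rho_0(p)\rho_1(p)}/h(p)$. The odds of this probability are the geometric mean of the odds of $\rho_0(p)$ and $\rho_1(p)$, so it lies in $[\eta,1-\eta]$.

**Lemma B.1.** *Start (1) from arbitrary values $q_{1-n},\ldots,q_0\in(0,1)$. Let $0=\tau_0<\tau_1<\cdots$ be stopping times with $\tau_{k+1}-\tau_k\le N$. Let $U^{(k)}\ge0$ be finite and $\mathcal F_{\tau_k}$-measurable. Suppose that $c,C>0$ and $\lambda\in(0,1)$ are such that, for every $k$ and every history up to $\tau_k$, one of the following holds:*

(i) *$\tilde{\mathbb E}[U^{(k+1)}\mid\mathcal F_{\tau_k}]\le U^{(k)}-c$;*

(ii) *$\tilde{\mathbb E}[U^{(k+1)}\mid\mathcal F_{\tau_k}]\le U^{(k)}+C$, and surely $\Pi_{\tau_{k+1}}\le\lambda\Pi_{\tau_k}$.*

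*Then $\sum_{t\ge0}\mathbb EL(q_t)\le\Lambda N(U^{(0)}+C')/c$, where $C'=(c+C)/(1-\lambda)$.*

*Proof.* Let $\mathbb P_i$ be the law given $\chi=i$. For every outcome string $x$ of length $t$, Bayes' rule gives
$$\mathbb P(x)\sqrt{q_t(1-q_t)}=\sqrt{q_0(1-q_0)\mathbb P_0(x)\mathbb P_1(x)}=\sqrt{q_0(1-q_0)}\;\tilde{\mathbb P}(x)\,\Pi_t.$$
By (3), $L(q)\le\Lambda\sqrt{q(1-q)}$, so $\mathbb EL(q_t)\le\Lambda\tilde{\mathbb E}\Pi_t$. Since $\Pi_t$ is nonincreasing, $\sum_t\Pi_t\le N\sum_k\Pi_{\tau_k}$.

Put $F_k=\Pi_{\tau_k}(U^{(k)}+C')$. In either case (i) or (ii),
$$\tilde{\mathbb E}[F_{k+1}\mid\mathcal F_{\tau_k}]\le F_k-c\,\Pi_{\tau_k}.$$
Summing over $k$ gives $\sum_k\tilde{\mathbb E}\Pi_{\tau_k}\le F_0/c$. □

**Proof of Theorem 1.** Use the score $y=2(q-\hat q)/\eta$, which satisfies (S1). If $|y|<1$, then $q(1-q)\ge\eta/4$. By Bayes' rule, either outcome at price $p_s$ then moves $q$ by at least $(\eta b/4)|q_{s-n}-\hat q|$. Thus (S2) always holds with $\beta=\eta b/4$. Since $|G|\le1$, we have $b\le2$ and hence $\beta\le1$.

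Choose the constant in the theorem so that $n\ge C/b^2$ implies $\beta\sqrt n\ge e^{U_*}$. This also ensures $n\ge2$. Take $\mathbb Q=\tilde{\mathbb P}$, $\tau_{k+1}=\tau_k^+$, and $U^{(k)}=U_{\tau_k}$. We have $U_0\le\log(1/|q_0-\hat q|)$, and every $U^{(k)}$ is finite by Lemma A.2.

If $U^{(k)}\ge U_*$, then (A6) gives case (i) of Lemma B.1 with $c=C_0$. Otherwise the drift is at most $C_0$, and (B1) and (A2) give
$$\frac{\Pi_{\tau_{k+1}}}{\Pi_{\tau_k}}\le\exp\Big\{-2\beta^2\sum_{s=\tau_k+1}^{\tau_{k+1}}a_{s-n}^2\Big\}\le\exp\{-\beta^2ne^{-2U_*}\}\le e^{-1}.$$
This is case (ii).

By (2), $R_n(\infty)=(n-1)L(q_0)+\sum_{t\ge0}\mathbb EL(q_t)$. Lemma B.1 with $N=2n$ now gives the regret bound, after enlarging $C$. Proposition 2 then shows that $q_\infty\in\{0,1\}$. Since $q_\infty=\mathbb P(\chi=1\mid\mathcal F_\infty)$, it equals $\chi$ almost surely. □

**Proof of Theorem 2.** Put $y_t=q_t-\hat q$ and $\sigma=B\sqrt n/(4\eta)$. By (1),
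$$|y_t-y_{t-1}|\le\sigma|y_{t-n}|/\sqrt n.$$
Let $g(y)=\max\{y/(1-\hat q),-y/\hat q\}$. Then $|y|\le g(y)\le|y|/\eta$, and $g$ is $(1/\eta)$-Lipschitz. Define
$$D_k=\max_{0\le j\le n}|y_{(k-1)n+j}-y_{(k-1)n}|,\qquad F_k=\big(g(y_{kn})^4+D_k^4\big)^{1/8},$$
so that $D_0=0$. We claim that $F_k$ is a $\mathbb P$-supermartingale when $\sigma$ is small enough in terms of $\eta$.

Condition on $\mathcal F_{kn}$. Abbreviate $y=y_{kn}$, $D=D_k$, $D'=D_{k+1}$, and $H=|y|+2D$. The martingale $S_j=y_{kn+j}-y$, $0\le j\le n$, has increments $d_j$ with $|d_j|\le\sigma H/\sqrt n$. Hence $\mathbb ES_n^2\le\sigma^2H^2$. Moreover,
$$\mathbb E[S_j^4-S_{j-1}^4]\le\mathbb E[8S_{j-1}^2d_j^2+3d_j^4]\le\frac{\sigma^2H^2}n\big(8\,\mathbb ES_n^2+3\,\mathbb Ed_j^2\big).$$
Summing over $j$ and applying Doob's $L^4$ inequality, we get
$$\mathbb E(D')^4\le35\,\sigma^2H^2\,\mathbb ES_n^2.\tag{B2}$$

*Case 1: $D\ge g(y)$.* Then $H\le3D$, so (B2) gives $\|D'\|_4\le8\sigma D$. Put $\epsilon=8\sigma/\eta$, and assume $\epsilon\le1/16$. By Minkowski's inequality,
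$$\mathbb EF_{k+1}^8\le(g(y)+\epsilon D)^4+(\epsilon D)^4\le g(y)^4+16\epsilon D^4\le F_k^8.$$
Jensen's inequality gives $\mathbb EF_{k+1}\le F_k$.

*Case 2: $D<g(y)$.* Then $y\ne0$ and $H\le3|y|/\eta$. Put $x=S_n/y$ and $d=D'/|y|\ge|x|$. We show that
$$\frac{F_{k+1}}{\sqrt{g(y)}}\le1+\frac x2-\frac{x^2}{16}+\frac{11}\eta d^4.\tag{B3}$$
If $d\le1/2$, the left side is at most $((1+x)^4+d^4)^{1/8}\le\sqrt{1+x}+2d^4$. Then (B3) follows from $\sqrt{1+x}\le1+x/2-x^2/16$, valid for $|x|\le1/2$. If $d>1/2$, the left side is at most $(1+d/\eta+d)^{1/2}\le1+d/\eta$. Then (B3) follows from $d/\eta+d/2+d^2/16\le11d^4/\eta$.

Now $\mathbb Ex=0$, and (B2) gives $\mathbb Ed^4\le315\,\sigma^2\eta^{-2}\,\mathbb Ex^2$. For small $\sigma$, (B3) therefore yields $\mathbb EF_{k+1}\le\sqrt{g(y)}\le F_k$. This proves the claim.

Since $g(y_\infty)=1$ when $q_\infty\in\{0,1\}$,
$$\mathbb P(q_\infty\in\{0,1\})\le\mathbb E\sqrt{g(y_\infty)}\le F_0=\sqrt{g(y_0)}.$$
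Hence $\mathbb P(q_\infty=\hat q)\ge1-\sqrt{g(y_0)}\ge(1-g(y_0))/2$, which is the stated bound. □

**Proof of Corollary 1.** Take $\eta=1/6$. With $m=\delta(2q-1)$, direct calculation gives
$$\varphi(q)=1+\frac m{2(1-m)},\qquad G(q)=\frac{\delta^2(q-\frac12)}{1-m}.$$
Thus $\frac34\delta^2\le b\le B\le\frac32\delta^2$. The loss at price $p$ under hypothesis $i$ is $\frac12(1\pm\delta)(p-p_i^*)^2$, so $\Lambda\le\delta^2$. Theorems 1 and 2 give everything except the lower bound in (c).

Consider any policy. Suppose it quotes $1+x$ when the posterior given all earlier outcomes is $q$. The prices $p_0^*$ and $p_1^*$ lie on opposite sides of $1$, each at distance at least $3\delta/8$. The conditional expected loss is therefore at least
$$q(1-q)(x^2+\delta^2/8)/3.$$
If total regret is finite, it follows that $\mathbb E[q_t(1-q_t)]\to0$, and so $\sum_t\mathbb E(q_t-q_{t-1})^2=q_0(1-q_0)$.

The conditional variance of the belief increment is
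$$\frac{q^2(1-q)^2\delta^2x^2}{\bar\rho(1-\bar\rho)}\le2\delta^2q(1-q)x^2,$$
where $\bar\rho\in[1/6,5/6]$ is the predicted sale probability. This is at most $6\delta^2$ times the conditional expected loss. Summing over $t$ proves the bound. □

## Appendix C. Proof of Theorem 3 and Verification of the Logit Example

Put $y_t=q_t-\hat q$ and $Y_t=(y_t,\ldots,y_{t-n+1})$, and use the maximum norm. The process $Y_t$ is a Markov chain under both $\mathbb P$ and $\tilde{\mathbb P}$. For each fixed $k$, (1) and Proposition 1 give
$$Y_{t+k}=M(X_{t+k})\cdots M(X_{t+1})Y_t+o(\|Y_t\|)\quad\text{as }Y_t\to0,\tag{C1}$$
uniformly over the $2^k$ outcome strings. Under either measure, the conditional law of those $k$ outcomes tends to that of independent Bernoulli($\hat\rho$) variables as $Y_t\to0$.

**Proof of part (a).** Choose $k$ with $\hat{\mathbb E}\log\|\Phi_k\|<0$. Then choose $\epsilon>0$, and next $\alpha>0$, so small that $\hat{\mathbb E}(\|\Phi_k\|+\epsilon)^\alpha<1$. By (C1), there is $r\in(0,\eta)$ such that
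$$\mathbb E[\|Y_{t+k}\|^\alpha\mid\mathcal F_t]\le\|Y_t\|^\alpha\quad\text{whenever }\|Y_t\|\le r.$$
Stop the sequence $\|Y_{jk}\|^\alpha$ when it first exceeds $r^\alpha$. The maximal inequality for nonnegative supermartingales gives
$$\mathbb P\big(\sup_j\|Y_{jk}\|>r\big)\le(|y_0|/r)^\alpha.$$
Outside this event, $q_\infty=\hat q$ by Proposition 2. □

**Proof of part (b).** We use the following consequence of the main theorem of Furstenberg and Kifer (1983). Suppose i.i.d. invertible matrices take finitely many values, and these values have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. Then for every $v\ne0$, the products $\Phi_k$ satisfy $k^{-1}\log\|\Phi_kv\|\to\gamma$ almost surely, where $\gamma$ is the top Lyapunov exponent.

*Step 1: The hypotheses hold.* For $n\ge2$, both $M(0)$ and $M(1)$ are invertible. Let $E\ne\{0\}$ be invariant under both. Each matrix shifts coordinates to the right, so $E$ contains a vector $v$ with $v_n\ne0$. Then $E$ contains $(M(1)-M(0))v=\kappa v_ne_1$. Applying $M(0)$ repeatedly to $e_1$ gives $e_1+\cdots+e_j$ for every $j\le n$. Hence $E=\mathbb R^n$.

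*Step 2: Drift near zero.* Fix $\epsilon\in(0,\gamma_n/2)$. By bounded convergence, each unit vector $v$ admits an integer $k=k(v)\ge1$ with
$$|\hat{\mathbb E}\log\|\Phi_kv\|-k\gamma_n|<k\epsilon.$$
By continuity and compactness, we may take $k(v)\le N$ for a fixed $N\ge n$. Only finitely many matrix products are then involved, and all are invertible. So (C1) provides $r>0$ such that, if $0<\|Y_t\|\le r$ and $k=k(Y_t/\|Y_t\|)$,
$$k(\gamma_n-2\epsilon)\le\mathbb E\Big[\log\frac{\|Y_{t+k}\|}{\|Y_t\|}\,\Big|\,\mathcal F_t\Big]\le k(\gamma_n+2\epsilon).\tag{C2}$$
The same holds for $\tilde{\mathbb E}$, and $r$ may be taken as small as we like.

*Step 3: Bounded logarithmic increments.* There is $C_2>1$ such that, in every state,
$$\|Y_{t-1}\|/C_2\le\|Y_t\|\le C_2\|Y_{t-1}\|.\tag{C3}$$
The upper bound follows from $B<\infty$. The lower bound is immediate unless $\|Y_{t-1}\|=|y_{t-n}|$. In that case, either $|y_{t-1}|\ge\eta/2$ or $|y_t-y_{t-1}|\ge(\eta b/4)|y_{t-n}|$. Both $y_t$ and $y_{t-1}$ are coordinates of $Y_t$, so (C3) follows.

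*Step 4: Finite regret.* Put $\tau_0=0$. Let $\tau_{j+1}-\tau_j$ equal $k(Y_{\tau_j}/\|Y_{\tau_j}\|)$ if $\|Y_{\tau_j}\|\le r$, and $n$ otherwise. Take $U^{(j)}=-\log\|Y_{\tau_j}\|\ge0$.

In the first case, (C2) gives condition (i) of Lemma B.1. In the second, (C3) and (B1) give condition (ii), with $C=n\log C_2$ and $\lambda=e^{-b^2r^2/2}$. Hence there is $C_3$ such that, from every initial state $Y_0\ne0$,
$$\sum_{t\ge0}\mathbb EL(q_t)\le C_3\big(1+\log(1/\|Y_0\|)\big).\tag{C4}$$

*Step 5: Asymptotics.* Suppose $0<|y_0|\le r$, and let $\tau$ be the first $\tau_j$ with $\|Y_{\tau_j}\|>r$. Summing the left inequality in (C2), and using $\|Y_t\|\le1$, shows that
$$(\gamma_n-2\epsilon)\,\mathbb E\min\{\tau,\tau_j\}\le\log(1/|y_0|)\quad\text{for all }j.$$
Thus $\mathbb E\tau<\infty$. By (C3), dominated convergence lets us sum the right inequality up to $\tau$ as well. Therefore
$$\frac{\log(r/|y_0|)}{\gamma_n+2\epsilon}\le\mathbb E\tau\le\frac{\log(1/|y_0|)}{\gamma_n-2\epsilon}.$$

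Before $\tau$ we have $|y_t|\le C_2^Nr$, so $|L(q_t)-L(\hat q)|\le\epsilon$ if $r$ was chosen small enough. By the Markov property and (C4), the expected sum of $L(q_t)$ from $\tau$ onward is at most $C_3(1+\log(1/r))$, which does not depend on $q_0$. Divide (2) by $\log(1/|y_0|)$, let $q_0\to\hat q$, and then let $\epsilon\to0$. □

**Verification of example (6).** Each curve has the form $\rho(p)=1/(1+e^{k(p-1)})$. Its elasticity $kp(1-\rho(p))$ is increasing and crosses $1$ inside $[1/2,2]$. At $p=1$ the two elasticities are $11$ and $0.8$. For $q=50/51$,
$$r_q(1+x)=\tfrac12(1+x)(1-f(x)),\qquad f(x)=\frac{\tanh(11x)+50\tanh(0.8x)}{51}.$$
The price $1$ is the unique maximizer if $f(x)>x/(1+x)$ for all $x\ne0$. There are three ranges to check.

- For $x<0$, we have $f(x)\ge x>x/(1+x)$.
- For $x\ge1/3$, we have $e^{1.6x}\ge1+1.6x+1.28x^2>1+2x$. Hence $f(x)\ge\tanh(0.8x)>x/(1+x)$.
- For $0<x<1/3$, use $1-(\tanh s)/s\le s^2/(3+s^2)\le\min\{s/(2\sqrt3),s^2/3\}$. This gives $1-f(x)/x\le0.685x+0.168x^2<0.75x<x/(1+x)$, as required.

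Finally, $r_{\hat q}''(1)=-1$ and $\rho_1'(1)-\rho_0'(1)=5.1$. Thus $\kappa=4\cdot(50/51^2)\cdot5.1^2=2$. □

## Appendix D. Proof of Theorem 4

Write $\mathbb P_\theta$ for the law given $\theta$. We first record three facts, with constants depending only on the demand family.

First, the expected revenue function under $\mu_{t-n}$ has derivative $m_{t-n}$ at $\hat p$, and its second derivative is uniformly bounded. At an interior maximizer the first derivative vanishes. A maximizer at $l$ or $u$ is a fixed distance from $\hat p$, and $\Theta$ is bounded. In either case,
$$|p_t-\hat p|\ge c\,|m_{t-n}|.\tag{D1}$$

Second, take a belief with variance $V$ that predicts sale probability $\bar\rho$ at price $p$. Put $\Gamma=\operatorname{Cov}(\theta,\rho_\theta(p))$. A sale changes the mean by $\Gamma/\bar\rho$, and a rejection changes it by $-\Gamma/(1-\bar\rho)$. Write $\Gamma=\frac12\mathrm E[(\theta-\theta')(\rho_\theta(p)-\rho_{\theta'}(p))]$ for independent copies $\theta,\theta'$. By (G1), $\Gamma/(p-\hat p)\ge c_0V$ for $p\ne\hat p$. The posterior mean therefore satisfies (S1), and either outcome at price $p_s$ moves it by at least
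$$c_0V|p_s-\hat p|\ge c_1V|m_{s-n}|.\tag{D2}$$
We decrease $c_1>0$ if necessary so that $c_1\max_\Theta\theta^2\le1$.

Third, the myopic price earns at least as much in conditional expectation as the price $p^*(m_{t-n})$. By (G2) and Taylor's theorem,
$$R_n(T)\le C\sum_{t=1}^T\mathbb EV_{t-n}.\tag{D3}$$

**Proof of part (a).** Put $\beta=e^{U_*}/\sqrt n$ and $v=\beta/c_1$. We show that $V_\infty\le2v$ almost surely. This is trivial if $\beta>1$ or if the prior is a point mass, so assume otherwise. Then $V_t>0$ for all $t$.

Use the posterior mean as the score. If $m_{t+1-n}\ne0$, then $m_{t+1}\ne m_t$ by (D2). By induction, every window $W_t$ contains a nonzero score, so $U_t<\infty$ for all $t$.

Put $\tau_0=0$, $\tau_{k+1}=\tau_k^+$, and $\mathcal G_k=\mathcal F_{\tau_k'}$. Call the index $k$ *quiet* if $U_{\tau_k}\ge U_*$ and every belief in $\mathcal M_{\tau_k}$ has variance at least $v$. This event belongs to $\mathcal G_k$. On it, (S2) holds by (D2), and (A6) gives
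$$\mathbb E[U_{\tau_{k+1}}\mid\mathcal G_k]\le U_{\tau_k}.$$
This holds under each $\mathbb P_\theta$, and hence under their mixture $\mathbb P$.

For each $j$, the sequence $(U_{\tau_k})_{k\ge j}$, stopped at its first index that is not quiet, is thus a nonnegative supermartingale and has a finite limit. Consequently, the event that all large $k$ are quiet and $U_{\tau_k}\to\infty$ has probability zero.

Now suppose $V_\infty>2v$. The increments of $m_t$ tend to zero, so (D2) gives $p_t\to\hat p$ and $m_t\to0$. Hence $U_t\to\infty$. Because $p_t\to\hat p$ and $n$ is fixed, for large $k$ every belief in $\mathcal M_{\tau_k}$ has density at least $1/2$ with respect to $\mu_{\tau_k'}$. Its variance is then at least $V_{\tau_k'}/2>v$. So all large $k$ are quiet, and we conclude that $\mathbb P(V_\infty>2v)=0$.

The regret bound follows from (D3) and bounded convergence. □

**Proof of part (b).** Use the score $y=2m/\delta$, where $m$ is the mean of the belief. A belief supported on $\{|\theta|\ge\delta\}$ with $|y|<1$ has variance at least $3\delta^2/4$. By (D2), condition (S2) always holds with $\beta=3c_1\delta^2/4\le1$. Choose $C$ so that $n\ge C\delta^{-4}$ implies $\beta\sqrt n\ge e^{U_*}$. Constants below may depend on $n$, $\delta$, and the prior, but not on $\theta$ or $t$.

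Define $\tau_k$ as in part (a), and let $N_k$ count the indices $j<k$ with $U_{\tau_j}<U_*$. Under $\mathbb P_\theta$, Lemma A.2 and (A6) give
$$0\le U_{\tau_k}\le U_0+S_k-C_0k+2C_0N_k,$$
where $S_k$ is a mean-zero martingale with bounded increments. By Chebyshev's inequality, $\mathbb P_\theta(N_k<k/4)=O(1/k)$.

Put $J_t=\sum_{s=1}^t(p_s-\hat p)^2$ and $k=\lfloor t/(2n)\rfloor$, so that $\tau_k\le t$. By (A2) and (D1), $J_t$ is at least a positive constant times $N_k$. Hence, for some $c_2>0$,
$$\mathbb P_\theta(J_t<c_2t)=O(1/t).$$

Define
$$\Psi_t(\vartheta)=\sum_{s=1}^t(p_s-\hat p)(X_s-\rho_\vartheta(p_s)),$$
and let $\hat\theta_t$ minimize $|\Psi_t|$ over $\Theta$. By (G1), $\Psi_t'\le-c_0J_t$. It follows that
$$c_0J_t|\hat\theta_t-\theta|\le|\Psi_t(\hat\theta_t)-\Psi_t(\theta)|\le2|\Psi_t(\theta)|.$$
Under $\mathbb P_\theta$, the process $\Psi_t(\theta)$ is a martingale with second moment $O(t)$. Splitting according to whether $J_t\ge c_2t$ gives $\mathbb E_\theta(\hat\theta_t-\theta)^2=O(1/t)$.

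The posterior mean minimizes mean squared error, so $\mathbb EV_t=O(1/t)$. Inequality (D3) now gives $R_n(T)=O(\log T)$. □
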